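# OPTIMALITY CONDITIONS FOR NONSMOOTH VECTOR MINIMISATION UNDER SUBCONVEXLIKENESS OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

In this paper we minimise a mapping $f$ over a subset $\Omega$ of a Banach space, the values lying in a locally convex space ordered by a closed convex cone $K$ with nonempty interior. The multiplier rule of Coladas, Li and Wang requires the set $\operatorname{cl}(f(\Omega)+K)$ to be convex. We require only that every polytope meeting this set exactly in its vertices has at most $m$ vertices; convexity is the case $m=1$. We prove that this condition is equivalent to an alternative theorem with $m$ multipliers. When the positive scalarisations of $f$ are locally Lipschitz, any finite $m$ yields the multiplier rule at weak minima and minima. If also the range space is separable, $\Omega$ is convex and the scalarisations are regular, proper minima have strictly positive multipliers. Examples show that the number of multipliers in the alternative theorem is sharp, and that the rule can fail without a finite bound.

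## 1. INTRODUCTION

A multiplier rule says that a solution of a vector minimisation problem is stationary for a positive linear functional of the objective. For finitely many locally Lipschitz objectives, such a rule holds without convexity [5]. With an infinite dimensional objective space it can fail, and two kinds of additional assumption are commonly used.

The first is generalised convexity. Coladas, Li and Wang [6] considered a mapping $f$ with locally Lipschitz and regular positive scalarisations on a convex set $\Omega$. They proved that if $f$ is $K$-subconvexlike, then each weak minimum $x$ satisfies

$$\partial^\circ(k^*f)(x)\cap F(\Omega,x)^+\neq\emptyset \tag{1.1}$$

for some $k^*\in K^+\setminus\{0\}$, and that the converse holds when $f$ is $K$-pre-invex. Yang, Li and Wang [15] extended the underlying alternative theorem [11] to nearly subconvexlike mappings, for which only the closed cone generated by the extended image need be convex.

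The second is compactness of difference quotients. It appears in the work of El Abdouni and Thibault [9] and of Brandão, Rojas-Medar and Silva [4] on strongly compactly Lipschitzian mappings.

Our assumption is combinatorial. For a closed set $A$, let $\nu(A)$ be the supremum of the numbers of vertices of polytopes which meet $A$ exactly in their vertices. We prove that, in any Hausdorff locally convex space, $\nu(A)$ is the least number of half-spaces which suffices to separate $A$ from every open convex set disjoint from it. We deduce (1.1) whenever $\nu$ is finite for the closed extended image, or for the closed cone which it generates at $f(x)$. The assumptions of [6] and [15] are the cases $\nu=1$. The result covers mappings which are neither nearly subconvexlike nor compactly Lipschitzian. It complements the results based on compactness and does not contain them.

The separation theorem has precedents in integer programming. The bound $2^d$ for $\mathbb Z^d$ goes back to Doignon [8], Bell [3] and Scarf [14], and we borrow from [3, 14] the idea of enlarging a convex set until it acquires new contact points. For discrete subsets of $\mathbb R^d$, our theorem follows from results of Hoffman [10] and Averkov [1]; the latter also treats mixed-integer convex sets. For general closed subsets of $\mathbb R^d$, the number of half-spaces has been compared with the Helly number [1, 7], which also bounds the size of optimality certificates [2]. The Helly number grows with the dimension even for convex sets, so those bounds cannot be used here. We know of no earlier exact formula for arbitrary closed sets.

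Section 2 contains definitions and tests for the finiteness of $\nu$. The separation and alternative theorems are proved in Section 3. Sections 4, 5 and 6 deal with weak minima, minima and proper minima respectively.

## 2. PRELIMINARIES

Let $X$ be a real Banach space, $Y$ a real Hausdorff locally convex space and $K\ne Y$ a closed convex cone in $Y$. Unless stated otherwise, $\operatorname{int}K\neq\emptyset$ and $e\in\operatorname{int}K$ is fixed.

For a set $A$, the cone $A^+$ consists of the continuous linear functionals which are nonnegative on $A$, and $A^{s+}$ of those which are positive on $A\setminus\{0\}$. We put $P(A)=\{\alpha a:\alpha\ge0,\ a\in A\}$. The tangent cone $T(A,y)$ consists of the limits of sequences $t_n(y_n-y)$ with $t_n>0$, $y_n\in A$ and $y_n\to y$. A *half-space* is a set $\{y:\langle y,y^*\rangle\ge c\}$ with $y^*\in Y^*\setminus\{0\}$ and $c\in\mathbb R$.

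Given a nonempty set $\Omega\subset X$ and $f:X\to Y$, we consider the problem

$$\text{V-minimise } f(x)\quad\text{subject to } x\in\Omega. \tag{VP}$$

In all statements involving generalised derivatives, $k^*f=k^*\circ f$ is assumed to be Lipschitz near the point $x$ in question for each $k^*\in K^+$.

We write $h^\circ(x;v)$ and $\partial^\circ h(x)$ for Clarke's directional derivative and subdifferential. The function $h$ is *regular* at $x$ if its one-sided directional derivatives there exist and equal $h^\circ(x;\cdot)$. The cone of feasible directions $F(\Omega,x)$ consists of those $v$ for which $x+tv\in\Omega$ for all small $t\geq 0$. We denote by $N(\Omega,x)$ Clarke's normal cone to $\operatorname{cl}\Omega$ at $x$. If $\Omega$ is convex, then $N(\Omega,x)=-F(\Omega,x)^+$, so (1.1) is the same as

$$0\in\partial^\circ(k^*f)(x)+N(\Omega,x). \tag{2.1}$$

For $x\in\Omega'\subset\Omega$ we put

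$$A_f(\Omega')=\operatorname{cl}(f(\Omega')+K),\qquad C_f(\Omega',x)=\operatorname{cl}P(f(\Omega')+K-f(x)).$$

Both sets are stable under addition of elements of $K$.

**DEFINITION 2.1:** A point $x\in\Omega$ is

1. a *weak minimum* of (VP) if $f(x)-f(z)\notin\operatorname{int}K$ for all $z\in\Omega$;
2. a *minimum* if $f(x)-f(z)\notin K\setminus\{0\}$ for all $z\in\Omega$;
3. a *Borwein proper minimum* if $(-K)\cap\operatorname{cl}T(f(\Omega)+K,f(x))=\{0\}$;
4. a *Benson proper minimum* if $(-K)\cap C_f(\Omega,x)=\{0\}$.

**DEFINITION 2.2:** Let $A\subset Y$ be nonempty and closed. A set $S\subset A$ is *hollow* in $A$ if every convex combination of points of $S$ which gives positive weight to at least two distinct points lies outside $A$. We denote by $\nu(A)$ the supremum of the cardinalities of the finite hollow sets.

The nonempty finite hollow sets are the vertex sets of the polytopes described in Section 1.

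**DEFINITION 2.3:** Let $m$ be a positive integer. The mapping $f$ is *$K$-subconvexlike of order $m$* on $\Omega$ if $\nu(A_f(\Omega))\le m$. It is *nearly $K$-subconvexlike of order $m$* on $\Omega$ at $x$ if $\nu(C_f(\Omega,x))\le m$. We speak of *finite order* when some $m$ has this property.

Recall that $f$ is $K$-subconvexlike in the usual sense [6, 11] if

$$\varepsilon e+\lambda f(z)+(1-\lambda)f(z')\in f(\Omega)+K \tag{2.2}$$

for all $z,z'\in\Omega$, $\lambda\in[0,1]$ and $\varepsilon>0$.

**LEMMA 2.1.** *Let $A,A'\subset Y$ be nonempty and closed.*

1. *$\nu(A)=1$ if and only if $A$ is convex. Moreover, $\nu(A\cup A')\le\nu(A)+\nu(A')$.*
2. *$f$ is $K$-subconvexlike if and only if it is $K$-subconvexlike of order $1$.*
3. *Suppose that for any $z_0,\dots,z_m\in\Omega$ there are $i\neq j$ with $\frac12(f(z_i)+f(z_j))\in A_f(\Omega)$. Then $f$ is $K$-subconvexlike of order $m$.*

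**PROOF:** (1) A convex set has no hollow pair. If a segment with ends in $A$ is not contained in $A$, then the ends of a component of its part outside $A$ form a hollow pair. If $S$ is hollow in $A\cup A'$, then $S\cap A$ is hollow in $A$ and $S\cap A'$ is hollow in $A'$.

(2) Since $y+\varepsilon e-\operatorname{int}K$ is a neighbourhood of $y$,

$$A_f(\Omega)=\{y:\ y+\varepsilon e\in f(\Omega)+K\ \text{ for all }\varepsilon>0\}. \tag{2.3}$$

Hence (2.2) says that $A_f(\Omega)$ contains every segment with ends in $f(\Omega)$. Adding $K$ and taking closures shows that this is equivalent to convexity of $A_f(\Omega)$.

(3) Let $a_0,\dots,a_m\in A_f(\Omega)$ be distinct. For each $n$, (2.3) provides points $z_i\in\Omega$ with $a_i+e/n\in f(z_i)+K$. Thus $\frac12(a_i+a_j)+e/n\in A_f(\Omega)$ for some $i\ne j$. One pair occurs for infinitely many $n$, and its midpoint belongs to $A_f(\Omega)$. So $\{a_0,\dots,a_m\}$ is not hollow. □

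For example, let $f$ be $K$-convex on a convex set $\Omega_0$, let $\pi:X\to\mathbb R^d$ be linear, and let $\Omega=\{z\in\Omega_0:\pi z\in\mathbb Z^d\}$. Among $2^d+1$ points of $\Omega$, two have images under $\pi$ which are congruent modulo $2$, so (3) applies with $m=2^d$. This familiar parity argument also underlies the midpoint lemma of [12].

**LEMMA 2.2.** [5, Theorem 6.1.1] *Let $h_1,\dots,h_m$ be real functions which are Lipschitz near $x\in\Omega$ and vanish at $x$. If $\max_i h_i(z)\ge0$ for all $z\in\Omega$ near $x$, then there are $\lambda_i\ge0$ with $\sum\lambda_i=1$ such that*

$$0\in\partial^\circ\Big(\sum\lambda_ih_i\Big)(x)+N(\Omega,x).$$

This is Clarke's multiplier rule for minimising $r$ subject to $h_i(z)\le r$, with $z$ in the intersection of $\operatorname{cl}\Omega$ and a small closed ball about $x$.

**LEMMA 2.3.** *Let $\Omega$ be convex and let $h$ be Lipschitz near $x\in\Omega$. Then $\partial^\circ h(x)\cap F(\Omega,x)^+\ne\emptyset$ if and only if $h^\circ(x;v)\ge0$ for all $v\in F(\Omega,x)$.*

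**PROOF:** Necessity follows from the definition of $\partial^\circ h(x)$. Conversely, the function

$$\rho(v)=\inf\{h^\circ(x;v+u):u\in F(\Omega,x)\}$$

satisfies $-h^\circ(x;-v)\le\rho(v)\le h^\circ(x;v)$ and is sublinear. Any linear functional $x^*\le\rho$ belongs to $\partial^\circ h(x)$ and satisfies $\langle -u,x^*\rangle\le\rho(-u)\le0$ for $u\in F(\Omega,x)$. □

## 3. ALTERNATIVE THEOREMS

We begin in a Euclidean space $E$. Call $\varphi:E\to\mathbb R$ *admissible* if it is differentiable, strictly convex and superlinear, the last meaning that $\varphi(y)/|y|\to\infty$ as $|y|\to\infty$.

We use two facts about the Fenchel conjugate [13, Corollary 13.3.1 and Theorem 26.3]. If $\varphi$ is finite, convex and superlinear, then so is $\varphi^*$. Within this class, $\varphi$ is differentiable if and only if $\varphi^*$ is strictly convex.

**LEMMA 3.1.** *Let $D\subset E$ be nonempty and compact, with $\nu(D)\le m$. If $\varphi_0$ is admissible and $\varphi_0\ge0$ on $D$, then there are affine functions $\ell_1,\dots,\ell_m$ such that $\ell_i\le\varphi_0$ on $E$ and $\max_i\ell_i\ge0$ on $D$.*

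**PROOF:** Let $\Phi$ be the family of admissible functions $\varphi$ with $\varphi\le\varphi_0$ on $E$ and $\varphi\ge0$ on $D$. By strict convexity, the zeros in $D$ of any $\varphi\in\Phi$ form a hollow set, so there are at most $m$ of them. The function $\varphi_0-\min_D\varphi_0$ belongs to $\Phi$ and has a zero in $D$.

Choose $\varphi\in\Phi$ with the largest possible number of zeros in $D$, and call them $a_1,\dots,a_r$. Put $v_i=\nabla\varphi(a_i)$ and

$$\ell_i(y)=\langle y-a_i,v_i\rangle=\langle y,v_i\rangle-\varphi^*(v_i).$$

Then $\ell_i\le\varphi\le\varphi_0$. Since $1\le r\le m$, it suffices to show that $\max_{i\le r}\ell_i\ge0$ on $D$.

Suppose instead that $\max_{i\le r}\ell_i(b)<\beta<0$ for some $b\in D$ and $\beta\in\mathbb R$. For small $\delta>0$, the function

$$q(v)=\langle b,v\rangle-\beta+\delta|v|^2$$

satisfies

$$q(v_i)-\varphi^*(v_i)=\ell_i(b)-\beta+\delta|v_i|^2<0,\qquad i=1,\dots,r. \tag{3.1}$$

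The function $\max(\varphi^*,q)$ is finite, strictly convex and superlinear. Its conjugate $\psi$ is therefore finite, convex, differentiable and superlinear. Moreover,

$$\psi\le\varphi,\qquad \psi(b)\le q^*(b)=\beta<0. \tag{3.2}$$

The gradient of a differentiable convex function is continuous, so the set

$$G=\{y\in E:\ q(\nabla\varphi(y))<\varphi^*(\nabla\varphi(y))\}$$

is open. By (3.1) it contains $a_1,\dots,a_r$. For $y\in G$,

$$\psi(y)\ge\langle y,\nabla\varphi(y)\rangle-\varphi^*(\nabla\varphi(y))=\varphi(y).$$

Thus $\psi=\varphi$ on $G$, and (3.2) shows that $b\notin G$.

Put $\varphi_t=(1-t)\varphi+t\psi$ for $0<t<1$. The minimum of $(1-t)\varphi+t\psi$ over the nonempty compact set $D\setminus G$ is continuous in $t\in[0,1]$. It is positive at $t=0$ and negative at $t=1$, so it vanishes at some $t\in(0,1)$. For this $t$, the function $\varphi_t$ is admissible, is at most $\varphi_0$, and agrees with $\varphi$ on $G$. Hence $\varphi_t\in\Phi$. It vanishes at $a_1,\dots,a_r$ and at a point of $D\setminus G$, contrary to the choice of $\varphi$. □

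**THEOREM 3.1.** *Let $A$ be a nonempty closed subset of $Y$ and $m$ a positive integer. The following statements are equivalent:*

1. *$\nu(A)\le m$;*
2. *for every nonempty open convex set $U$ disjoint from $A$, the set $A$ can be covered by at most $m$ half-spaces, each disjoint from $U$.*

**PROOF:** Assume (1). After a translation we may suppose that $0\in U$. Let $p$ be the Minkowski functional of $U$. It is continuous and sublinear, $U=\{p<1\}$, and $p\ge1$ on $A$. The set $Q=\{y^*\in Y^*:y^*\le p\}$ is weak\* compact.

Let $S\subset A$ be finite and nonempty, and give $E=\operatorname{span}S$ a Euclidean norm. The set $D=A\cap\operatorname{conv}S$ is compact. Every set hollow in $D$ is hollow in $A$, so $\nu(D)\le m$.

Fix $\varepsilon>0$. Convolving $p|_E$ with an even mollifier of small support gives a smooth convex function $\tilde p$ with $p\le\tilde p\le p+\varepsilon$ on $E$. Apply Lemma 3.1 to

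$$\varphi_0(y)=\tilde p(y)-1+\varepsilon|y|^2.$$

The resulting affine functions satisfy $\max_i\ell_i\ge0$ on $S$ and

$$\ell_i(y)+1-\varepsilon-\varepsilon|y|^2\le p(y),\qquad y\in E. \tag{3.3}$$

The left side of (3.3) is concave and the right side is convex, so an affine function lies between them. As $p$ is sublinear, the constant term of this function is nonpositive and its linear part is at most $p$. By the Hahn–Banach theorem the linear part extends to some $y_i^*\in Q$. We obtain

$$\max_i\langle a,y_i^*\rangle\ge1-\varepsilon(1+|a|^2),\qquad a\in S.$$

Since $S$ and $\varepsilon$ are arbitrary, the closed sets

$$\{(y_1^*,\dots,y_m^*)\in Q^m:\ \max_i\langle a,y_i^*\rangle\ge1-\gamma\},\qquad a\in A,\ \gamma>0,$$

have the finite intersection property. Take a point common to all of them and discard any zero functional. The half-spaces $\{y:\langle y,y_i^*\rangle\ge1\}$ cover $A$ and miss $U$. This proves (2).

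Now assume (2), and suppose that $S$ is a hollow set with $m+1$ points. Let $M$ be the convex hull of the midpoints of pairs of distinct points of $S$. Each point of $M$ is a convex combination of $S$ with all weights at most $1/2$, so $M\cap A=\emptyset$. Since $M$ is compact and convex, it has an open convex neighbourhood $U$ disjoint from $A$. One of the half-spaces given by (2) contains two points of $S$, and hence their midpoint. This midpoint lies in $U$, a contradiction. □

**COROLLARY 3.1.** *If $A\subset Y$ is nonempty and closed and $D\subset Y$ is nonempty and convex, then*

$$\nu(\operatorname{cl}P(A))\le\nu(A),\qquad \nu(\operatorname{cl}(A+D))\le\nu(A).$$

*In particular, a mapping which is $K$-subconvexlike of order $m$ on $\Omega$ is nearly $K$-subconvexlike of order $m$ on $\Omega$ at each point of $\Omega$.*

**PROOF:** We may assume that $\nu(A)=m<\infty$. We verify Theorem 3.1(2) for both sets. Let $U$ be nonempty, open and convex.

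If $U$ misses $\operatorname{cl}P(A)$, then the open convex set $U'=\bigcup_{t>0}tU$ misses $A$. Cover $A$ by $m$ half-spaces $\{y_i^*\ge c_i\}$ which miss $U'$. Then $c_i\ge0$ and $y_i^*\le0$ on $U'$, the latter inequality being strict because $U'$ is open. The half-spaces $\{y_i^*\ge0\}$ cover $\operatorname{cl}P(A)$ and miss $U$.

If $U$ misses $\operatorname{cl}(A+D)$, cover $A$ by $m$ half-spaces $\{y_i^*\ge c_i\}$ which miss $U-D$. Then $\gamma_i=\inf_Dy_i^*$ is finite and, again by openness, $y_i^*<c_i+\gamma_i$ on $U$. The half-spaces $\{y_i^*\ge c_i+\gamma_i\}$ cover $\operatorname{cl}(A+D)$.

For the last assertion, take $A=A_f(\Omega)-f(x)$. □

**THEOREM 3.2.** *The mapping $f$ is $K$-subconvexlike of order $m$ on $\Omega$ if and only if, for every nonempty open convex set $U$ with $U-K\subset U$, exactly one of the following holds:*

$$(\exists z\in\Omega)\quad f(z)\in U; \tag{3.4}$$

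$$(\exists k_1^*,\dots,k_m^*\in K^+\setminus\{0\})\ (\forall z\in\Omega)\quad \max_i\Big(k_i^*f(z)-\sup_Uk_i^*\Big)\ge0. \tag{3.5}$$

**PROOF:** A nonzero functional does not attain its supremum on an open set, so (3.4) and (3.5) exclude each other.

Suppose that $f$ has order $m$ and (3.4) fails. Then $U$ misses $f(\Omega)+K$, and hence $A_f(\Omega)$. Apply Theorem 3.1. The resulting functionals are bounded above on $U$, so they belong to $K^+$ because $U-K\subset U$. This gives (3.5).

Conversely, assume the alternative, and let $W$ be a nonempty open convex set disjoint from $A_f(\Omega)$. Then (3.4) fails for $U=W-K$. By (3.5), the half-spaces $\{k_i^*\ge\sup_Uk_i^*\}$ for which the supremum is finite cover $f(\Omega)$. Their union is closed and stable under addition of $K$, so it contains $A_f(\Omega)$. It misses $W$, and Theorem 3.1 gives $\nu(A_f(\Omega))\le m$. □

Taking $m=1$ and $U=-\operatorname{int}K$ gives [6, Lemma 2.5].

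## 4. WEAK MINIMA

We say that $k^*f$ is *invex at $x$* on $\Omega$ if for each $z\in\Omega$ there is $\eta\in F(\Omega,x)$ with

$$k^*f(z)-k^*f(x)\ge(k^*f)^\circ(x;\eta). \tag{4.1}$$

By [6, Lemmas 2.4 and 2.6], this holds for every $k^*\in K^+$ when $f$ is $K$-pre-invex and has regular positive scalarisations. The sufficient condition below uses the argument of [6, Theorem 3.1] and is included for completeness.

**THEOREM 4.1.** *If $k^*\in K^+\setminus\{0\}$ satisfies (1.1) and $k^*f$ is invex at $x\in\Omega$, then $x$ minimises $k^*f$ over $\Omega$ and is a weak minimum of (VP).*

**PROOF:** For $x^*$ in the set (1.1), the right side of (4.1) is at least $\langle\eta,x^*\rangle\ge0$. The second assertion follows since $k^*>0$ on $\operatorname{int}K$. □

The next characterisation needs neither invexity nor continuity.

**THEOREM 4.2.** *Let $f$ be nearly $K$-subconvexlike of order $m$ on $\Omega$ at $x$. Then $x$ is a weak minimum of (VP) if and only if there are $k_1^*,\dots,k_m^*\in K^+\setminus\{0\}$ such that*

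$$\max_i\big(k_i^*f(z)-k_i^*f(x)\big)\ge0,\qquad z\in\Omega. \tag{4.2}$$

**PROOF:** If $x$ is a weak minimum, then the open set $-\operatorname{int}K$ misses $P(f(\Omega)+K-f(x))$, and hence its closure. A half-space $\{k^*\ge c\}$ disjoint from $-\operatorname{int}K$ has $k^*\in K^+$ and $c\ge0$. Theorem 3.1 therefore gives (4.2). The converse holds because each $k_i^*$ is positive on $\operatorname{int}K$. □

Our first order necessary conditions all follow from one proposition. In it, $K$ may have empty interior.

**PROPOSITION 4.1.** *Let $V$ be a neighbourhood of $x\in\Omega$, and let $A$ be a closed set containing $f(\Omega\cap V)-f(x)$, with $\nu(A)<\infty$. Let $U$ be an open convex set such that*

$$U\cap A=\emptyset,\qquad U-K\subset U,\qquad 0\in\operatorname{cl}U.$$

*Then (2.1) holds for some $k^*\in K^+$ which is negative on $U$.*

**PROOF:** By Theorem 3.1, finitely many half-spaces $H_i=\{k_i^*\ge c_i\}$ cover $A$ and miss $U$. The assumptions on $U$ give $k_i^*\in K^+$ and $c_i\ge0$. The set $I=\{i:c_i=0\}$ is nonempty because $0\in A$.

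For $i\notin I$, continuity of $k_i^*f$ at $x$ shows that $f(z)-f(x)\notin H_i$ when $z$ is near $x$. Hence

$$\max_{i\in I}\big(k_i^*f(z)-k_i^*f(x)\big)\ge0$$

for all $z\in\Omega$ near $x$. By Lemma 2.2, a convex combination $k^*$ of the $k_i^*$, $i\in I$, satisfies (2.1). Each of these functionals is negative on $U$, and so is $k^*$. □

**THEOREM 4.3.** *Let $x$ be a weak minimum of (VP). Suppose that, for some neighbourhood $V$ of $x$, the mapping $f$ is nearly $K$-subconvexlike of finite order on $\Omega\cap V$ at $x$. Then (2.1) holds for some $k^*\in K^+\setminus\{0\}$. If $\Omega$ is convex, this means that*

$$\partial^\circ(k^*f)(x)\cap F(\Omega,x)^+\ne\emptyset.$$

*The assumption holds, in particular, if $f$ is $K$-subconvexlike of finite order on $\Omega$.*

**PROOF:** As in Theorem 4.2, $U=-\operatorname{int}K$ misses $A=C_f(\Omega\cap V,x)$. Apply Proposition 4.1. The last assertion is Corollary 3.1, with $V=X$. □

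**COROLLARY 4.1.** *Let $\Omega$ be convex and $x\in\Omega$. Suppose that $f$ is nearly $K$-subconvexlike of finite order on $\Omega$ at $x$, and that $k^*f$ is invex at $x$ for each $k^*\in K^+$. Then $x$ is a weak minimum of (VP) if and only if (1.1) holds for some $k^*\in K^+\setminus\{0\}$.*

Theorem 4.3 and Corollary 4.1 contain [6, Theorem 3.2] and [6, Corollary 3.1] respectively. We close this section with three examples on their scope.

**EXAMPLE 4.1:** *The number of multipliers in Theorem 4.2 cannot be reduced.*

Let $\Omega=X=Y=\mathbb R^m$, $K=\mathbb R^m_+$, $e=(1,\dots,1)$ and $f(z)=z-(\max_jz_j)e$. The set $A_f(\Omega)=\{y:\max_jy_j\ge0\}$ is a union of $m$ half-spaces. So $f$ has order $m$, and $0$ is a weak minimum.

If $z$ is the $j$th unit vector and $k^*\in K^+$, then $k^*f(z)\ge0$ only when $k^*$ is a multiple of the $j$th coordinate functional. Thus (4.2) requires $m$ multipliers.

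**EXAMPLE 4.2:** *A mapping of finite order need not be nearly subconvexlike or compactly Lipschitzian, and $A_f(\Omega)$ need not be a finite union of convex sets.*

Let $Z=\{0\}\cup\{2^n:n\in\mathbb Z\}$, and put

$$w(s)=\tfrac12\operatorname{dist}(|s|,Z),\qquad g(s)=\min(s,2s)+w(s).$$

Take $\Omega=X=\mathbb R^2$ and $Y=C[0,1]^2$, with the pointwise order and $e=(1,1)$. Define

$$f(s,v)(t)=\big(g(s)+|v-t|,\ g(-s)+|v-t|\big),\qquad t\in[0,1].$$

This mapping is Lipschitz, and evaluation at $t=0$ shows that $x=(0,0)$ is a weak minimum.

We have $f(\Omega)+K=(G\cup G')+D$. Here $D=\{(|v-\cdot|,|v-\cdot|):v\in\mathbb R\}+K$ is convex,

$$G=\{s(1,-2)+r(1,1):s\ge0,\ r\ge w(s)\}$$

lies in the plane of constant functions, and $G'$ is obtained from $G$ by exchanging coordinates. Two points of a hollow set in $G$ cannot have a point of $Z$ strictly between their parameters $s$. Over an interval between consecutive points of $Z$, the set $G$ is a union of two convex sets. Hence $\nu(G)\le2$, and $f$ has order $4$ by Lemma 2.1(1) and Corollary 3.1. Theorem 4.3 therefore applies.

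On the other hand, for $s\in Z$,

$$f(s,0)+f(-s,0)-2f(x)=-se.$$

So $C_f(V,x)$, which misses $-\operatorname{int}K$, is not convex for any neighbourhood $V$ of $x$.

As $v\downarrow0$, the quotients $(f(0,v)-f(x))/v$ tend pointwise to a discontinuous function. They have no cluster point in $Y$, so $f$ is not compactly Lipschitzian at $x$.

Finally, evaluation at $0$ maps $A_f(\Omega)$ into the closed set $\{(g(s),g(-s)):s\in\mathbb R\}+\mathbb R^2_+$. For $\sigma>0$, this set contains $(\sigma,-2\sigma)$ only if $\sigma\in Z$. Thus no convex subset of $A_f(\Omega)$ contains two of the points $f(2^n,0)$.

**EXAMPLE 4.3:** *In Theorem 4.3, it is not enough that all hollow sets in $A_f(\Omega)$ be finite.*

Let $\Omega=X=\mathbb R$, $Y=\mathbb R\times\ell^2$, $K=\{(\alpha,u):\|u\|\le\alpha\}$ and $e=(1,0)$. Let $(u_n)_{n\ge1}$ be the standard basis of $\ell^2$. Put $M_n=2^{(n-1)/2}$ and

$$A_n=\{\sigma(-1,2u)+M_n\sigma^2e:\ \sigma\ge0,\ u\in[u_n,u_{n+1}]\}+K,\qquad A=\bigcup_nA_n.$$

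Each $A_n$ is convex and contains $K$. It is closed, because $\sigma$ stays bounded along a convergent sequence. It misses $-\operatorname{int}K$, because $\|2u\|\ge\sqrt2$. Since $(-1,2u)+3e\in K$,

$$A_n\subset K-\delta_ne,\qquad \delta_n=\frac{9}{4M_n}\to0. \tag{4.3}$$

It follows that $A$ is closed.

We claim that every infinite sequence $(a_j)$ in $A$ has two terms whose midpoint is in $A$. This is clear if two terms lie in the same $A_n$. Otherwise $a_1\notin K$, so $a_1$ belongs to some $A_n$ with parameters $\sigma>0$ and $u$. By (4.3), $a_j\in K-\frac12M_n\sigma^2e$ for large $j$. Then

$$\tfrac12(a_1+a_j)\in\tfrac\sigma2(-1,2u)+M_n\big(\tfrac\sigma2\big)^2e+K\subset A_n.$$

This proves the claim. In particular, $A$ has no infinite hollow set.

Choose a smooth function $\theta:[1,2]\to[0,1]$ equal to $0$ near $1$ and to $1$ near $2$. For $2^{-n}\le s\le2^{1-n}$ put

$$u(s)=\theta(2^ns)u_n+(1-\theta(2^ns))u_{n+1}.$$

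Then $u$ is smooth on $(0,1]$, and both $u(s)$ and $su'(s)$ tend weakly to $0$ as $s\downarrow0$. Let $(b_j)_{j\ge1}$ be dense in $A$, and define

$$f(s)=\begin{cases}-se,& s\le0,\\[2pt] (1-\theta(1+s))\big(s(-1,2u(s))+s^{3/2}e\big),&0<s\le1,\\[2pt] \sin^2(\pi s)\,b_j,& j\le s\le j+1,\ j\geq 1.\end{cases}$$

We have $M_ns^2\le s^{3/2}$ for $0\le s\le2^{1-n}$, and $A$ is starshaped about $0$. So $f$ takes its values in $A$, and $A_f(\Omega)=A$. Thus $0$ is a weak minimum.

For every $k^*\in K^+\setminus\{0\}$, the function $k^*f$ is continuously differentiable and $(k^*f)'(0)=-\langle e,k^*\rangle<0$. Since $F(\Omega,0)^+=\{0\}$, condition (1.1) fails for all such $k^*$.

## 5. MINIMA

When $\operatorname{int}K\ne\emptyset$, every minimum is a weak minimum. Theorem 4.3 therefore gives the following extension of [6, Theorem 4.2].

**THEOREM 5.1.** *Let $\Omega$ be convex and let $x$ be a minimum of (VP). If $f$ is nearly $K$-subconvexlike of finite order on $\Omega$ at $x$, then (1.1) holds for some $k^*\in K^+\setminus\{0\}$.*

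For cones without interior points, a nonzero multiplier still exists provided that $C_f(\Omega,x)\neq Y$.

**THEOREM 5.2.** *Let $K$ be a closed convex cone, possibly with empty interior. Suppose that $f$ is nearly $K$-subconvexlike of finite order on $\Omega$ at $x$. Then for each $y\notin C_f(\Omega,x)$ there is $k^*\in K^+$ which satisfies (2.1) and $\langle y,k^*\rangle<0$.*

**PROOF:** Let $W$ be an open convex neighbourhood of $y$ disjoint from $C=C_f(\Omega,x)$. Since $C$ is a cone and $C+K\subset C$, the open convex set $U=\bigcup_{t>0}tW-K$ misses $C$. Apply Proposition 4.1 with $A=C$ and $V=X$. □

The necessary condition for strong minima in [6, Theorem 5.2] does not use subconvexlikeness, so it needs no corresponding extension.

## 6. PROPER MINIMA

In this section we return to the separability and regularity assumptions of [6]. They allow multipliers to be averaged.

**THEOREM 6.1.** *Let $Y$ be separable, let $\Omega$ be convex, and let $k^*f$ be regular at $x\in\Omega$ for each $k^*\in K^+$. Suppose that one of the following holds:*

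1. *$x$ is a Benson proper minimum of (VP), and $f$ is nearly $K$-subconvexlike of finite order on $\Omega$ at $x$;*
2. *$x$ is a Borwein proper minimum of (VP), and $f$ is $K$-subconvexlike of finite order on $\Omega$.*

*Then (1.1) holds for some $k^*\in K^{s+}$.*

**PROOF:** Fix $d\in K\setminus\{0\}$. For $\delta>0$ put

$$U_\delta=\{t(\delta e-d):0<t<\delta\}-\operatorname{int}K.$$

This set is open and convex, $U_\delta-K\subset U_\delta$, and $-td\in U_\delta$ for $0<t<\delta$. In particular, $0\in\operatorname{cl}U_\delta$.

In case (1), let $A=C_f(\Omega,x)$. Since $-d\notin A$, we have $\delta e-d\notin A$ for small $\delta$. As $A$ is a cone and $A+K\subset A$, it follows that $U_\delta\cap A=\emptyset$.

In case (2), let $A=A_f(\Omega)-f(x)$. If every $U_{1/n}$ met $A$, then by openness it would meet $f(\Omega)+K-f(x)$. There would then be $t_n\in(0,1/n)$ with

$$f(x)+t_n(e/n-d)\in f(\Omega)+K.$$

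This would give $-d\in T(f(\Omega)+K,f(x))$, contrary to properness. So again $U_\delta\cap A=\emptyset$ for some $\delta$.

In either case, Proposition 4.1 provides an element of $K^+$ which satisfies (1.1) and is positive at $d$.

Let $B=\{k^*\in K^+:\langle e,k^*\rangle=1\}$. This set is equicontinuous and weak\* compact, and it is weak\* metrisable because $Y$ is separable. Choose a sequence $(k_n^*)_{n\ge1}$ which is dense in the set of elements of $B$ satisfying (1.1), and put

$$k^*=\sum_n2^{-n}k_n^*\in B.$$

For each $d\in K\setminus\{0\}$, some $k_n^*$ is positive at $d$. Hence $k^*\in K^{s+}$.

It remains to verify (1.1) for $k^*$. Let $v\in F(\Omega,x)$ and put $q_j=j(f(x+v/j)-f(x))$. By regularity and Lemma 2.3,

$$\lim_j\langle q_j,k_n^*\rangle=(k_n^*f)^\circ(x;v)\ge0\qquad\text{for each }n.$$

For every nonnegative $\alpha\in\ell^1$, the functional $\sum_n\alpha_nk_n^*$ lies in $K^+$, so its composition with $f$ is Lipschitz near $x$. Thus the elements $(\langle q_j,k_n^*\rangle)_n$ of $\ell^\infty$, $j=1,2,\dots$, are pointwise bounded as functionals on $\ell^1$. The uniform boundedness principle gives $\sup_{j,n}|\langle q_j,k_n^*\rangle|<\infty$. By dominated convergence,

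$$(k^*f)^\circ(x;v)\ge\lim_j\langle q_j,k^*\rangle=\sum_n2^{-n}(k_n^*f)^\circ(x;v)\ge0.$$

Lemma 2.3 now yields (1.1). □

A minimiser over $\Omega$ of $k^*f$ with $k^*\in K^{s+}$ is a Benson proper minimum, since $k^*$ is then nonnegative on $C_f(\Omega,x)$. Theorems 4.1 and 6.1 therefore give the following result.

**COROLLARY 6.1.** *Let $Y$ be separable, $\Omega$ convex and $x\in\Omega$. Suppose that $f$ is nearly $K$-subconvexlike of finite order on $\Omega$ at $x$, and that $k^*f$ is regular and invex at $x$ for each $k^*\in K^+$. Then $x$ is a Benson proper minimum of (VP) if and only if (1.1) holds for some $k^*\in K^{s+}$.*

Theorem 6.1 and Corollary 6.1 extend [6, Theorem 6.2] and [6, Corollary 6.1] from order one to every finite order.
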